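# Mixed Federated Learning with Sparse Clients: Optimal Rates Beyond Nesterov Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed federated learning (FL) minimizes client losses jointly with a loss held by the server. One of its main uses is to move a dense regularizer to the server, so that each client touches only $n$ parameters of a much larger model. This is known to make rounds cheaper. We show that it also reduces the number of rounds needed, and we determine that number. For convex losses and client parameters of bounded norm, the optimal error after $T$ rounds is

$$\tilde\Theta\big(\min\{1/T^2,\ n/T^3\}\big)\ \text{ for smooth clients},\qquad \tilde\Theta\big(\min\{1/T,\ n/T^2\}\big)\ \text{ for Lipschitz clients}.$$

These rates improve on Nesterov acceleration and ADMM by a factor of $T/n$. They do not depend on the model size, the number of clients, or the dissimilarity of the losses, and they hold for every convex server loss. We attain them with a new algorithm, Metric Transfer, whose messages have $\tilde O(n)$ bits. The matching lower bounds hold for arbitrary messages and unlimited downloads, provided $n$ is at least logarithmic in each client's total upload. Both results extend to partial participation.

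## 1 Introduction

In federated learning (McMahan et al., 2017), a server trains a model on data that stays with its clients. Augenstein et al. (2022) introduced *mixed FL*, in which the server contributes a loss $f_{\rm c}$ of its own. In their recommendation task, the server takes over a regularizer that couples the whole embedding table. A client then needs only the embeddings of its own items, and communication per round falls by more than 90%. The resulting objective has the form

$$f(z)=\frac1N\sum_{i=1}^N f_i(P_iz)+f_{\rm c}(z),\qquad z\in\mathbb R^d,\tag{1}$$

where $P_i$ selects the $n$ parameters used by client $i$. Both $N$ and $d$ may be far larger than $n$. This raises two questions about the number of rounds.

**Can Sparse Clients Save Rounds?** The convex bounds of Augenstein et al. have an optimization term of order $1/T$. Acceleration gives $1/T^2$ for smooth losses and ADMM gives $1/T$ for Lipschitz losses. These are the optimal rates for dense clients. A single $n$-dimensional loss can be minimized in $\tilde O(n)$ cutting-plane steps, so one might hope for more. However, $f_{\rm c}$ ties all clients together, and the known faster methods pay polynomially in $d$ or $N$.

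**What Should Be Transferred?** Mixed FL algorithms differ in what they send: models, gradients or examples. A lower bound for gradient methods cannot rule out a better kind of message. An optimality result should therefore cover every kind.

This paper answers both questions for convex losses.

**Contributions**

- We present Metric Transfer, in which each client periodically sends the *square root* of the Hessian of a smoothed version of its loss. [Section 2]
- We prove the rates $\tilde O(n/T^3)$ for smooth clients and $\tilde O(n/T^2)$ for Lipschitz clients. To our knowledge, these are the first bounds for (1) that are free of $N$ and $d$ and have better exponents than $1/T^2$ and $1/T$. [Section 4; Appendix C]
- We prove matching lower bounds for all randomized protocols, including the dependence on $n$. [Section 4; Appendix D]
- When each client is available with probability $q$ per round, we show that the optimal rates are obtained by replacing $T$ with $qT$. [Appendix B]

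## 2 Algorithms

Write $\nu=0$ for Lipschitz clients and $\nu=1$ for smooth clients (Assumption 4.1). We rescale so that the Lipschitz or smoothness constant is 1 and every feasible $P_iz$ lies in the unit ball $X\subset\mathbb R^n$. For a target accuracy $\epsilon\in(0,1/2]$, set

$$\ell=\log\frac{2n}{\epsilon},\qquad \tau=\frac{\epsilon}{n\ell},\qquad \Lambda=2\epsilon^{\nu-1},\qquad \theta=\begin{cases}10,&\nu=0,\\ 2(\tau\ell^2)^{1/3},&\nu=1.\end{cases}$$

**Smoothing.** Let $\tilde f_i=f_i+\frac\epsilon2\|\cdot\|^2$. If $\nu=0$, first replace $f_i$ in this formula by its Moreau envelope $\min_{x'}\{f_i(x')+\|\cdot-x'\|^2/(2\epsilon)\}$. With $\tilde f_i^*$ the convex conjugate, client $i$ works with

$$\phi_i(x)=\tau\log\int_{\mathbb R^n}\exp\Big(\frac{\langle g,x\rangle-\tilde f_i^*(g)}{\tau}\Big)\frac{dg}{(2\pi\tau\epsilon)^{n/2}}.\tag{2}$$

**Messages.** A message is a triple $v=(x,p,u)$ in $Y=X\times10X\times10X$. It carries parameters $x(v)=x$ and a gradient $g(v)=p+u$, stored in two parts. Given a positive definite matrix $M_i$, the client's *metric*, define

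$$\Psi_i(v)=\tfrac12\|x\|_{M_i}^2+\tfrac12\|p\|_{M_i^{-1}}^2+\rho\|x\|^2+9\rho\log\frac\rho\epsilon,\qquad \rho=\sqrt{\epsilon^2+\|u\|^2},$$

where $\|x\|_M^2=x^\top Mx$. Let $\Psi_i^\pm(v)=\Psi_i(v)\pm\langle x(v),g(v)\rangle$.

**ServerUpdate.** Call $(z,v_1,\dots,v_N)$ *consistent* if $z\in\operatorname{dom}f_{\rm c}$, $v_i\in Y$ and $x(v_i)=P_iz$ for all $i$. Given messages $y_i\in Y$, the server finds a consistent $(z,v)$ such that, for every consistent $(z',w)$,

$$\frac1N\sum_i\Big[\big\langle\nabla\Psi_i^-(v_i)-\nabla\Psi_i^-(y_i),w_i-v_i\big\rangle+2\big\langle g(v_i),x(w_i)-x(v_i)\big\rangle\Big]\ \ge\ 2f_{\rm c}(z)-2f_{\rm c}(z').\tag{3}$$

**ClientUpdate.** Given a message $y\in Y$, client $i$ finds $v\in Y$ such that, for every $w\in Y$,

$$\big\langle\nabla\Psi_i^+(v)-\nabla\Psi_i^+(y),w-v\big\rangle+2\big\langle\nabla\phi_i(x(v))-g(v),x(w)-x(v)\big\rangle\ \ge\ 0.\tag{4}$$

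Both problems have solutions (Lemma C.4). To see what they do, drop $u$, the $\rho$-terms and the constraint $Y$. The client then minimizes

$$\phi_i(x)-\langle g(y),x\rangle+\tfrac12\|x-x(y)\|_{M_i}^2,$$

and the server solves the analogous problem for $f_{\rm c}$. Each side minimizes its own loss plus a linear term from the other, as in the 2-way Gradient Transfer of Augenstein et al., with an added proximal term.

**Choice of metric.** Each client keeps an *anchor* $a_i\in X$ and renews its metric every $K$ steps. If $n\le\epsilon^{-1/(1+\nu)}$, take

$$\tfrac12\big(\theta\nabla^2\phi_i(a_i)\big)^{1/2}\preceq M_i\preceq2\big(\theta\nabla^2\phi_i(a_i)\big)^{1/2},\qquad K=\big\lceil35(\ell^\nu/\tau)^{1/(2+\nu)}\big\rceil.\tag{5}$$

Otherwise take

$$M_i=\sqrt{\epsilon\Lambda}\,I,\qquad K=\big\lceil\sqrt{\Lambda/\epsilon}\,\big\rceil+1.\tag{6}$$

Finally, set $\delta=\epsilon^2/(5K\Lambda)$ and $J=\lceil\log_2(10/\delta)\rceil$. We write $[v]$ for $v$ rounded as in Appendix A.

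> **Algorithm 1: Metric Transfer**
>
> Initialize $a_i=0$. For epoch $j=0,\dots,J$:
>
> 1. Each client chooses $M_i$ by (5) or (6). It uploads $y_i^0=[(a_i,\nabla\phi_i(a_i),0)]$ and, under (5), also $M_i$.
> 2. For step $k=1,\dots,K$:
>    - The server computes $(z^k,v^k)=\text{ServerUpdate}(y^{k-1})$ and sends $[v_i^k]$ to client $i$.
>    - Client $i$ computes $v=\text{ClientUpdate}([v_i^k])$, records $x_i^k=x(v)$, and uploads $y_i^k=[v]$.
> 3. Each client draws its next anchor $a_i$ uniformly from $x_i^1,\dots,x_i^K$.
>
> Output the point $z^1$ of epoch $J$.

## 3 Related Work

Augenstein et al. (2022) analyze mixed FL for IID clients, a smooth server loss and local SGD. Their bounds do not use sparsity. Charles et al. (2022) study sending each client a slice of the model in order to reduce the cost of a round. Recent work on composite FL (Dai et al., 2026) obtains the rate $1/T$ for convex losses.

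For (1), the best previous bounds we know that are free of $N$ and $d$ are $1/T^2$ (Nesterov, 2004; Beck and Teboulle, 2009) and $1/T$ (e.g., Chambolle and Pock, 2011). Matching lower bounds are known for dense clients (Arjevani and Shamir, 2015; Woodworth and Srebro, 2016). They either restrict the directions an algorithm may use or hide the instance by a rotation, which destroys sparsity. They therefore do not contradict our upper bounds.

Objectives of the form (1) are also studied as partially separable or decomposable problems. Keeping one small matrix per term goes back to Griewank and Toint (1982). Path-following decomposition (Tran-Dinh et al., 2013) takes $\tilde O(\sqrt{nN})$ iterations with optimal barriers. Dong et al. (2022) minimize decomposable functions with $\tilde O(nN)$ sequential subgradient queries, and Ghadiri et al. (2024) bound the total number of bits. These methods reach high accuracy, but their round bounds grow with $N$. The quasi-Newton rate $\tilde O(\sqrt d/T^{5/2})$ of Jiang and Mokhtari (2023) grows with $d$. Bullins et al. (2026) and Loginov et al. (2026) improve classical rates by exploiting small feasible sets, such as $\ell_1$ balls. Our gain comes from separability.

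Several of our tools come from earlier work. With quadratic $\Psi_i$, the updates (3)–(4) reduce to Peaceman–Rachford splitting (Lions and Mercier, 1979), for which Giselsson and Boyd (2017) studied metric selection. The smoothing (2) uses the self-concordance of log-Laplace transforms (Bubeck and Eldan, 2015). The $\rho$-terms adapt the area-convex regularizer of Sherman (2017). The lower bound uses pointer chasing (Nisan and Wigderson, 1993) and secret sharing (Shamir, 1979). The main steps specific to this paper are the restart inequality (Lemma C.5) and the error bound for hashed flows (Lemma D.1).

## 4 Convergence

### 4.1 Preliminaries

**Assumption 4.1.** The server knows $f_{\rm c}$ and the matrices $P_i\in\mathbb R^{n\times d}$. The loss $f_{\rm c}$ is proper, closed and convex with bounded domain, and $\|P_iz\|\le r$ for all $i$ and all $z\in\operatorname{dom}f_{\rm c}$. Each $f_i:\mathbb R^n\to\mathbb R$ is convex, and one of the following holds.

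- *Lipschitz case* ($\nu=0$): every $f_i$ is $L$-Lipschitz. Set $A=Lr$.
- *Smooth case* ($\nu=1$): every $f_i$ is $\beta$-smooth and $\|\nabla f_i(0)\|\le\beta r$. Set $A=\beta r^2$.

Constraints, such as a norm bound on each embedding, are part of $f_{\rm c}$. Clients may share parameters. Nothing is assumed about similarity between the losses.

**Definition 4.2 (protocol).** In each of $T$ rounds, every client is available independently with probability $q\in(0,1]$. The server sends a message to each available client, which replies with $b$ bits. The reply may depend on the client's loss and on everything it has received. Shared randomness is allowed, and computation and memory are unrestricted. At the end, the server outputs $\hat z\in\operatorname{dom}f_{\rm c}$. The *error* is $\mathbb Ef(\hat z)-\min f$.

### 4.2 Bounds

Table 1 summarizes the results, which Appendix B states in full.

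**Table 1.** Rounds needed for error $\epsilon A$ with full participation, up to logarithmic factors. The lower bounds take this form when $n\ge\max\{n_0,\log(bT)\}$, for an absolute constant $n_0$.

| | Previous bound free of $N,d$ | Metric Transfer | Every protocol |
|---|---|---|---|
| Smooth | $\epsilon^{-1/2}$ | $\min\{\epsilon^{-1/2},(n/\epsilon)^{1/3}\}$ | $\min\{\epsilon^{-1/2},(n/\epsilon)^{1/3}\}$ |
| Lipschitz | $\epsilon^{-1}$ | $\min\{\epsilon^{-1},(n/\epsilon)^{1/2}\}$ | $\min\{\epsilon^{-1},(n/\epsilon)^{1/2}\}$ |

**The rate improves after about $n$ rounds.** Until then, the classical rates are optimal. Afterwards, the error falls faster by a full power of $T$. The crossover is set by the size of one client's slice, whatever the size of the model.

**Dissimilarity does not enter.** The upper bound has no analogue of the $(G,B)$ parameters of Augenstein et al., and it needs no smoothness of $f_{\rm c}$.

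**No other kind of transfer does better.** In the lower bound, $f_{\rm c}$ is public and downloads are unlimited. Sending the server's examples to the clients therefore cannot improve the worst-case rate. Polynomially longer uploads gain only logarithmic factors.

**The bound on each client's parameters is essential.** If only the average of $\|P_iz\|^2$ is bounded, then $1/T^2$ remains optimal for smooth sparse clients (Remark D.3).

### 4.3 Metrics

We outline why the square root of the Hessian is the right metric. Let $x^*$ be a client's slice of the smoothed optimum and $a$ its anchor. Put

$$\xi=x^*-a,\qquad\eta=\nabla\phi(x^*)-\nabla\phi(a),\qquad E=\langle\xi,\eta\rangle.$$

Splitting starts with a potential of about $\|\xi\|_M^2+\|\eta\|_{M^{-1}}^2$. On average over clients, each step reduces it by at least the value of $E$ at the current iterate. So if the starting potential is at most $KE$, then $O(K)$ steps halve the average of $E$.

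Let $H=\nabla^2\phi(a)$. For a client far from $x^*$, self-concordance bounds $\|\xi\|_H$ and $\|\eta\|_{H^{-1}}$ by $O(E/\sqrt\tau)$. With the Newton metric $M=H$, the resulting bound is quadratic in $E$, and a few such clients can dominate the average. The square root makes the bound linear:

$$\xi^\top H^{1/2}\xi\le\|\xi\|_H\,\|\xi\|,\qquad\eta^\top H^{-1/2}\eta\le\|\eta\|_{H^{-1}}\,\|\eta\|.$$

If $\|\eta\|\le\theta$, this gives $K\approx\sqrt{\theta/\tau}$, which proves the Lipschitz rate.

For smooth losses, a larger $\eta$ is stored in the component $u$ instead. There the potential is only about $\|\eta\|\lesssim E/\theta$. Balancing $\sqrt{\theta/\tau}$ against $1/\theta$ gives $K\approx\tau^{-1/3}$. The choice between the two components is made in the analysis, so the algorithm never has to identify the distant clients.

## 5 Conclusion

This paper has determined, up to logarithmic factors, the round complexity of convex mixed FL with sparse clients. Moving the dense part of the objective to the server improves the exponent of the convergence rate as well as the cost of each round.

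The results have limits. They count communication only. Clients evaluate $n$-dimensional integrals, and both sides solve variational inequalities, so we claim no bound on gradient evaluations or running time. Clients keep state, and the server sees their individual messages. Convexity excludes the dual encoder model used in the experiments of Augenstein et al. The lower bound uses polynomially many clients, and for small $N$ the methods of Section 3 can be faster. For constant $n$, the upper and lower exponents differ by $O(1/n)$.

## A Implementation Details

### A.1 Download Size

The eigenvalues of $M_i$ and $M_i^{-1}$ are at most $\operatorname{poly}(n/\epsilon)$ by Lemma C.2(a), and $\epsilon\le\rho\le11$ on $Y$. Hence $\|\nabla^2\Psi_i^\pm\|\le\operatorname{poly}(n/\epsilon)$ on $Y$. Define the Bregman divergences

$$B_i^\pm(w,v)=\Psi_i^\pm(w)-\Psi_i^\pm(v)-\langle\nabla\Psi_i^\pm(v),w-v\rangle.$$

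Their gradient in $v$ is $-\nabla^2\Psi_i^\pm(v)(w-v)$. So on $Y\times Y$ their values, and their Lipschitz constants in $v$, are at most $\operatorname{poly}(n/\epsilon)$.

Let $[v]$ round each coordinate of $v$ toward zero, keeping a sufficiently large multiple of $\ell$ binary digits. Then $[v]\in Y$ and

$$\big|B_i^\pm(w,[v])-B_i^\pm(w,v)\big|\le\delta/2\qquad\text{for all }v,w\in Y.\tag{7}$$

A download therefore has $O(n\ell)$ bits.

### A.2 Upload Size

An uploaded triple has the same size. By the eigenvalue bounds, (5) can be met by a symmetric matrix with $O(\ell)$ bits per entry. The client sends it one row per round. This adds $n$ rounds to an epoch, and $n\le(n/\epsilon)^{1/(2+\nu)}\le K$ whenever (5) is used. With full participation, an epoch thus takes $O(K)$ rounds of $O(n\ell)$ bits.

## B Convergence Theorems

### B.1 Metric Transfer

**Theorem B.1.** *Let Assumption 4.1 hold, and let $\epsilon\in(0,1/2]$ and $\ell=\log(2n/\epsilon)$. Metric Transfer reaches error at most $3\epsilon A$ in*

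$$T=O\Big(\frac{\ell^3}{q}\,\min\Big\{\epsilon^{-\frac1{1+\nu}},\ \big(n/\epsilon\big)^{\frac1{2+\nu}}\Big\}\Big)$$

*rounds, with messages of $O(n\ell)$ bits in each direction. For $q=1$, the factor $\ell^3$ can be replaced by $\ell^2$. All hidden constants are absolute.*

*Proof.* See Appendix C. ∎

### B.2 Arbitrary Protocols

**Theorem B.2.** *There are absolute constants $c,C,n_0>0$ with the following property. Let $b\ge n\ge n_0$, $T\ge1$, $q\in(0,1]$ and $\nu\in\{0,1\}$. There are $N,d\le(bT)^C$, coordinate selections $P_i$ and a server loss $f_{\rm c}$ such that every protocol, on some client losses satisfying Assumption 4.1, has error at least*

$$\frac{c\,(bT)^{-C/n}}{\log(bT)}\cdot\frac{A}{(1+qT)^{1+\nu}}\,\min\Big\{1,\frac n{1+qT}\Big\}.$$

*Proof.* See Appendix D. ∎

**Corollary B.3.** *Let $qT\ge1$, $n\ge\max\{n_0,\log(bT)\}$ and $b\ge C'n\log(nT)$, for a large absolute constant $C'$. Up to a factor $\operatorname{polylog}(bT)$, the optimal worst-case error under Assumption 4.1 is*

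$$\frac{A}{(qT)^{1+\nu}}\,\min\Big\{1,\frac n{qT}\Big\}.$$

*Proof.* The lower bound is Theorem B.2, since $(bT)^{1/n}\le e$. For the upper bound, apply Theorem B.1 with $\epsilon A$ equal to the displayed quantity times a large multiple of $\log^9(nT)$. If this makes $\epsilon>1/2$, output a minimizer of $f_{\rm c}$, which has error at most $4A$. ∎

## C Convergence Proofs for Metric Transfer

Replace $f_i(x)$ by $f_i(rx)/A$, $P_i$ by $P_i/r$, and $f_{\rm c}$ by $f_{\rm c}/A$. We may then assume $r=A=1$. We omit the client index in statements about a single client.

### C.1 Additional Definitions and Lemmas

A convex function $\psi$ is *self-concordant* if $|D^3\psi[h,h,h]|\le2(D^2\psi[h,h])^{3/2}$ at every point and for every $h$.

**Fact C.1.** We use three known results.

1. If $U$ is $\alpha$-strongly convex and $\alpha'$-smooth, then the density proportional to $e^{-U}$ has covariance between $I/\alpha'$ and $I/\alpha$. These are the Cramér–Rao and Brascamp–Lieb inequalities.
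2. A centered real log-concave random variable $Z$ satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ (Bubeck and Eldan, 2015, Lemma 2).
3. Let $\psi:\mathbb R^n\to\mathbb R$ be self-concordant, smooth and strongly convex. Then $\psi^*$ is self-concordant (Renegar, 2001, Theorem 3.3.1). Moreover, with $s=\|x'-x\|_{\nabla^2\psi(x)}$, we have $\langle\nabla\psi(x')-\nabla\psi(x),x'-x\rangle\ge s^2/(1+s)$ (Nesterov, 2004, Theorem 4.1.7).

**Lemma C.2 (Smoothing).** *The function $\phi$ in (2) has the following properties.*

- *(a) $\epsilon I\preceq\nabla^2\phi\preceq\Lambda I$.*
- *(b) $\phi/\tau$ is self-concordant.*
- *(c) On $X$, the difference between $\phi$ and the client's loss lies in $[-\epsilon/2,3\epsilon/2]$.*
- *(d) $\|\nabla\phi\|\le5$ on $X$.*

*Proof.* The function $\tilde f$ is $\epsilon$-strongly convex and $\Lambda$-smooth. So $\tilde f^*$ is $1/\Lambda$-strongly convex and $1/\epsilon$-smooth. Let $g$ have density proportional to the integrand in (2). The second and third derivatives of $\phi/\tau$ along $h$ are the second and third central moments of the log-concave variable $\langle g,h\rangle/\tau$. Fact C.1(1) gives (a), and Fact C.1(2) gives (b).

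The quantity $\tilde f(x)+\tilde f^*(g)-\langle g,x\rangle$ lies between $\|g-\nabla\tilde f(x)\|^2/(2\Lambda)$ and $\|g-\nabla\tilde f(x)\|^2/(2\epsilon)$. Comparing (2) with Gaussian integrals gives, on all of $\mathbb R^n$,

$$0\le\phi-\tilde f\le\frac{n\tau}2\log\frac\Lambda\epsilon\le n\tau\ell=\epsilon.$$

On $X$, the function $\tilde f$ is within $\epsilon/2$ of the client's loss, which proves (c).

Finally, $\tilde f$ is 4-Lipschitz on $2X$. For $x\in X$ and a unit vector $h$, convexity gives $\langle\nabla\phi(x),h\rangle\le\phi(x+h)-\phi(x)\le4+\epsilon$. This proves (d). ∎

**Lemma C.3 (Convexity of the potentials).** *For all $v,w\in Y$,*

$$B^\pm(w,v)\ge\frac\epsilon2\|x(w)-x(v)\|^2.$$

*Proof.* We bound the second derivative of $\Psi^\pm$ on $Y$ in a direction $(\xi,\eta_1,\eta_2)$. The two quadratic terms and $\pm\langle x,p\rangle$ contribute

$$\|\xi\|_M^2+\|\eta_1\|_{M^{-1}}^2\pm2\langle\xi,\eta_1\rangle\ge0.$$

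We have $\|\nabla\rho\|\le1$ and $\nabla^2\rho=(I-\nabla\rho\nabla\rho^\top)/\rho\succeq0$. Therefore

$$\nabla^2\Big(\rho\log\frac\rho\epsilon\Big)=\frac{\nabla\rho\nabla\rho^\top}\rho+\Big(1+\log\frac\rho\epsilon\Big)\nabla^2\rho\succeq\frac I\rho.$$

Since $\|x\|\le1$, the term $\rho\|x\|^2$ contributes at least $2\rho\|\xi\|^2-4\|\xi\|\|\eta_2\|$. Together with $\pm\langle x,u\rangle$, the $\rho$-terms thus contribute at least

$$2\rho\|\xi\|^2-6\|\xi\|\|\eta_2\|+9\|\eta_2\|^2/\rho\ \ge\ \rho\|\xi\|^2\ \ge\ \epsilon\|\xi\|^2.$$

Integrating along the segment from $v$ to $w$ proves the claim. ∎

### C.2 Proof of Theorem B.1

Let $z^*$ minimize $\Phi(z)=\frac1N\sum_i\phi_i(P_iz)+f_{\rm c}(z)$. Put $x_i^*=P_iz^*$ and $g_i^*=\nabla\phi_i(x_i^*)$, and define

$$E_i(x)=\langle\nabla\phi_i(x)-g_i^*,x-x_i^*\rangle,\qquad\Delta(z)=f_{\rm c}(z)-f_{\rm c}(z^*)+\frac1N\sum_i\langle g_i^*,P_i(z-z^*)\rangle.$$

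Convexity gives $E_i\ge0$, and optimality of $z^*$ gives $\Delta\ge0$. Call $w_i\in Y$ a *target* if $x(w_i)=x_i^*$ and $g(w_i)=g_i^*$.

We prove two lemmas and then combine them. The first measures progress toward any target. The second finds a target close to the start of an epoch.

**Lemma C.4 (One round progress).** *Problems (3) and (4) have solutions. For any targets $w_i$, these solutions satisfy, respectively,*

$$\frac1N\sum_iB_i^+(w_i,v_i)+2\Delta(z)\le\frac1N\sum_iB_i^-(w_i,y_i),\tag{8}$$

$$B_i^-(w_i,v)+2E_i(x(v))\le B_i^+(w_i,y).\tag{9}$$

*Proof.* Each problem asks for $\omega$ with $\langle F(\omega),\omega'-\omega\rangle+\chi(\omega')-\chi(\omega)\ge0$ for all $\omega'$. Here $F$ is continuous, and $\chi$ is proper, closed and convex with bounded domain. By Brouwer's theorem, the map $\omega\mapsto\operatorname{prox}_\chi(\omega-F(\omega))$ has a fixed point in the closure of that domain. Such a point is a solution.

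We use the identities

$$\langle\nabla\Psi^\pm(v)-\nabla\Psi^\pm(y),w-v\rangle=B^\pm(w,y)-B^\pm(w,v)-B^\pm(v,y),$$

$$B^+(w,v)-B^-(w,v)=2\langle g(w)-g(v),x(w)-x(v)\rangle.$$

By Lemma C.3, $B^\pm(v,y)\ge0$. So for a target $w_i$, the $i$-th bracket in (3) is at most

$$B_i^-(w_i,y_i)-B_i^+(w_i,v_i)+2\langle g_i^*,x_i^*-P_iz\rangle.$$

Taking $z'=z^*$ gives (8). Likewise, the left side of (4) is at most

$$B_i^+(w_i,y)-B_i^-(w_i,v)+2\langle\nabla\phi_i(x(v))-g_i^*,x_i^*-x(v)\rangle,$$

which gives (9). ∎

**Lemma C.5 (Restart).** *Let $a\in X$ and $v^0=(a,\nabla\phi(a),0)$, and choose $M$ and $K$ by (5) or (6). Then some target $w$ satisfies*

$$B^-(w,v^0)\le K\,E(a).$$

*Proof.* Let $\xi=x^*-a$, $\eta=g^*-\nabla\phi(a)$ and $E=E(a)=\langle\xi,\eta\rangle$. Lemma C.2 gives

$$\|\xi\|\le2,\qquad\|\eta\|\le10,\qquad\epsilon\|\xi\|^2\le E,\qquad\|\eta\|^2\le\Lambda E.\tag{10}$$

Both $w'=(x^*,g^*,0)$ and $w''=(x^*,\nabla\phi(a),\eta)$ are targets. The $u$-gradient of $\Psi$ vanishes at $u=0$. With $\rho=\sqrt{\epsilon^2+\|\eta\|^2}$, direct calculation gives

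$$B^-(w',v^0)=\tfrac12\|\xi\|_M^2+\tfrac12\|\eta\|_{M^{-1}}^2+\big(\epsilon\|\xi\|^2-E\big),$$

$$B^-(w'',v^0)=\tfrac12\|\xi\|_M^2+(\rho-\epsilon)\|x^*\|^2+9\rho\log\frac\rho\epsilon+\big(\epsilon\|\xi\|^2-E\big).$$

The last bracket in each line is nonpositive. Under (6), the bounds (10) give $B^-(w',v^0)\le\sqrt{\Lambda/\epsilon}\,E$, as required.

Now assume (5). Let $H=\nabla^2\phi(a)$, $s=\|\xi\|_H/\sqrt\tau$ and $t=\|\eta\|_{H^{-1}}/\sqrt\tau$. Apply Fact C.1(3) to $\phi/\tau$ and to its conjugate, whose Hessian at $\nabla\phi(a)/\tau$ is $\tau H^{-1}$. This yields

$$\min\{s,s^2\}\le2E/\tau,\qquad\min\{t,t^2\}\le2E/\tau.$$

Since $H\succeq\epsilon I\succeq\tau I$, we have $\|\xi\|\le2\min\{1,s\}$. By Cauchy–Schwarz,

$$\tfrac12\|\xi\|_M^2\le\sqrt\theta\,\|\xi\|_H\|\xi\|\le2\sqrt{\theta\tau}\min\{s,s^2\}\le4\sqrt{\theta/\tau}\,E.\tag{11}$$

*Case $\|\eta\|\le\theta$.* Since $H\preceq\Lambda I$ and $\sqrt{\Lambda\tau}\le\theta$, we have $\|\eta\|\le\theta\min\{1,t\}$. Hence

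$$\tfrac12\|\eta\|_{M^{-1}}^2\le\frac{\|\eta\|_{H^{-1}}\|\eta\|}{\sqrt\theta}\le\sqrt{\theta\tau}\min\{t,t^2\}\le2\sqrt{\theta/\tau}\,E.$$

Adding (11) gives $B^-(w',v^0)\le6\sqrt{\theta/\tau}\,E\le KE$.

*Case $\|\eta\|>\theta$.* By (10), this occurs only for $\nu=1$. Then $\|\eta\|\le\|\eta\|^2/\theta\le2E/\theta$. We use $\epsilon\log(\rho/\epsilon)\le\rho-\epsilon\le\|\eta\|$ and $\rho\le11$ to get

$$(\rho-\epsilon)\|x^*\|^2+9\rho\log\frac\rho\epsilon\le\|\eta\|\Big(10+9\log\frac{11}\epsilon\Big)\le28\ell\,\|\eta\|\le\frac{56\ell}\theta E.$$

Adding (11) and substituting $\theta=2(\tau\ell^2)^{1/3}$ gives

$$B^-(w'',v^0)\le(4\sqrt2+28)(\ell/\tau)^{1/3}E\le KE.\qquad∎$$

**Proof of Theorem B.1 for Full Participation.** At the start of each epoch, fix targets $w_i$ by Lemma C.5. Combining that lemma and (9) with the rounding bound (7) gives

$$\mathbb EB_i^-(w_i,y_i^0)\le K\,\mathbb EE_i(a_i)+\delta,\tag{12}$$

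$$\mathbb E\big[B_i^-(w_i,y_i^k)+2E_i(x_i^k)\big]\le\mathbb EB_i^+(w_i,v_i^k)+2\delta.\tag{13}$$

Each holds with at least $\delta/2$ to spare.

Let $\mathcal E_j=\frac1N\sum_i\mathbb EE_i(a_i)$ in epoch $j$. Average (13) over clients, add (8), and sum over $k$. The divergences telescope, and the final one is nonnegative. Since the next anchor is a uniformly chosen iterate, (12) gives

$$2K\mathcal E_{j+1}\le K\mathcal E_j+(2K+1)\delta,\qquad\text{so}\qquad\mathcal E_{j+1}\le\tfrac12\mathcal E_j+\tfrac32\delta.$$

As $\mathcal E_0\le10$, it follows that $\mathcal E_J\le10\cdot2^{-J}+3\delta\le4\delta$.

In epoch $J$, smoothness of $\phi_i$ and Lemma C.3 give

$$\Phi(z^1)-\Phi(z^*)\le\Delta(z^1)+\frac\Lambda{2N}\sum_i\|P_iz^1-x_i^*\|^2\le\frac\Lambda\epsilon\Big(2\Delta(z^1)+\frac1N\sum_iB_i^+(w_i,v_i^1)\Big).$$

By (8) and (12), the expectation of the right side is at most $5K\delta\Lambda/\epsilon=\epsilon$. Lemma C.2(c) then gives $\mathbb Ef(z^1)-\min f\le3\epsilon$.

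By Appendix A, the number of rounds is $T_1=O(JK)=O(\ell K)$. Substituting $K$ from (5) or (6) proves the bound for $q=1$.

**Proof of Theorem B.1 for Partial Participation.** Stretch each of the $T_1$ rounds into a block of $\lceil q^{-1}\log(1/\delta')\rceil$ rounds. A client does its exchange the first time it is available in the block. A client that misses a whole block is *lost* for the rest of the run. This has probability at most $T_1\delta'$.

For a lost client, the server replaces every missing triple by 0 and every missing metric by $I$. In the analysis, set its missing iterates $x_i^k$ to 0, and choose its anchors and targets as before.

Inequality (8) holds for any messages, metrics and targets, so it is unaffected. By Appendix A.1, the quantities on the left of (12) and (13) never exceed some $\Gamma=\operatorname{poly}(n/\epsilon)$. Take $\delta'=\delta/(2\Gamma T_1)$. Being lost then adds at most $\delta/2$ to their expectations, so (12) and (13) still hold. The rest of the proof is unchanged, and each block has $O(\ell/q)$ rounds. ∎

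## D Lower Bound Proofs

We again take $r=A=1$. Apart from the parameters of Theorem B.2, the notation here is independent of Appendix C.

The server's feasible set will be the image of a flow polytope, and the clients will jointly hold pointers that define a hidden path. Lemma D.1 shows that a point with small loss identifies the end of the path. Lemma D.2 shows that $T$ rounds do not suffice to identify it.

### D.1 Construction

**Parameters.** Let $Z=bT$, and let $\mathbb F$ be a field of prime order $V\in[Z^{20},2Z^{20}]$. Set

$$R=\max\{1,\lfloor1/(8q)\rfloor\},\qquad J=\lceil T/R\rceil+1,\qquad\kappa=\min\{\lfloor(n-3)/2\rfloor,\lceil\log V\rceil\},$$

$$\gamma=\tfrac12V^{-2/\kappa},\qquad k=\Big\lfloor\frac n{2\kappa+3}\Big\rfloor,\qquad W=\Big\lceil\frac{16J}{\gamma^2k}\Big\rceil,\qquad m=2\lceil3kW\log V\rceil,\qquad N=JmW.$$

Then

$$J\le16(1+qT),\qquad k=\Omega(n/\log Z),\qquad\gamma=\Omega\big(Z^{-O(1/n)}\big).\tag{14}$$

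Since $Z\ge n\ge n_0$, a large $n_0$ ensures $\kappa\ge80$, and hence $\gamma^{-2}\le8Z$. Also $J\le2Z$ and $k\le Z$. It follows that $kW=O(Z^2)$, $m=O(Z^2\log Z)$ and $N=O(Z^5\log Z)$. For large $n_0$ we therefore have

$$m<V,\qquad\frac1V+J\Big(\sqrt{TNb/V}+e^{-m/4}\Big)\le\frac12.\tag{15}$$

**Codewords.** By a volume argument, the unit ball of $\mathbb R^\kappa$ contains $V$ points at mutual distance at least $V^{-1/\kappa}$. Lifting them to the upper hemisphere gives unit vectors $e_s\in\mathbb R^{\kappa+1}$, indexed by $s\in\mathbb F$, with

$$1-\langle e_s,e_{s'}\rangle\ge\gamma\qquad(s\ne s').$$

For $s,y\in\mathbb F$, define the unit vector $a(s,y)=(1,e_s,e_y)/\sqrt3\in\mathbb R^{2\kappa+3}$.

**Clients and hashing.** For each *layer* $t\in\{1,\dots,J\}$ and each $j\in\{1,\dots,m\}$, there is a *group* $(t,j)$ of $W$ clients. Clients own disjoint sets of $n$ coordinates, so $d=nN$. Each client's coordinates contain $k$ disjoint *slots* of dimension $2\kappa+3$. A group thus has $kW$ slots.

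Fix maps $h_1,\dots,h_m:\mathbb F\to\{1,\dots,kW\}$ such that

$$\frac1m\big|\{j:h_j(s)=h_j(s')\}\big|\le\frac2{kW}\qquad(s\ne s').\tag{16}$$

Such maps exist: for independent uniform maps, a Chernoff bound shows that each pair fails with probability at most $e^{-m/(3kW)}\le V^{-2}$. In group $(t,j)$, we say that the owner of slot $h_j(s)$ *holds* the state $s$.

**Server loss.** Let $\mathcal Q$ be the set of polynomials over $\mathbb F$ of degree at most $m/2$. A *flow* is a family of numbers $w_t(s,\sigma)\ge0$, for $1\le t\le J$, $s\in\mathbb F$ and $\sigma\in\mathcal Q$, satisfying

$$\sum_\sigma w_t(s,\sigma)=\mu_{t-1}(s),\qquad\text{where}\quad\mu_t(s')=\sum_s\ \sum_{\sigma:\,\sigma(0)=s'}w_t(s,\sigma)$$

and $\mu_0$ is the point mass at $0$. Each $\mu_t$ is then a probability distribution.

A flow defines a model $z$ as follows. Start from zero, and for all $t,j,s,\sigma$ add $w_t(s,\sigma)\,a(s,\sigma(j))$ to slot $h_j(s)$ of group $(t,j)$. These models form a polytope $\mathcal P$. Let $f_{\rm c}$ be 0 on $\mathcal P$ and $+\infty$ elsewhere. Within a group, the norms of the clients' parameters sum to at most 1. In particular, $\|P_iz\|\le1$.

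**Client losses.** Draw $\pi_{t,s}\in\mathcal Q$ independently and uniformly for all $t$ and $s$. A client $i$ in group $(t,j)$ receives the *share* $\pi_{t,s}(j)$ for each state $s$ it holds. Let $C_i\subset\mathbb R^n$ be the convex hull of 0 and the corresponding vectors $a(s,\pi_{t,s}(j))$, each placed in slot $h_j(s)$. Set

$$f_i(x)=\frac{\operatorname{dist}(x,C_i)^{1+\nu}}{1+\nu}.$$

This function is convex. It is 1-Lipschitz for $\nu=0$, and it is 1-smooth with $\nabla f_i(0)=0$ for $\nu=1$. So Assumption 4.1 holds.

The *hidden path* is defined by $s_0=0$ and $s_t=\pi_{t,s_{t-1}}(0)$. The flow with $w_t(s_{t-1},\pi_{t,s_{t-1}})=1$ for all $t$ puts every client's parameters in $C_i$. Hence $\min f=0$.

### D.2 Proof of Theorem B.2

**Lemma D.1 (Small loss identifies the path).** *If $z\in\mathcal P$ is defined by a flow with final distribution $\mu_J$, then*

$$f(z)\ge\frac1{2W}\Big(\frac{\gamma^2\,(1-\mu_J(s_J))}{33J}\Big)^{1+\nu}.$$

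*Proof.* Let $\delta_t=1-\mu_t(s_t)$ be the mass off the path. Fix a layer $t$, and write $\bar s=s_{t-1}$, $\pi=\pi_{t,\bar s}$ and $\alpha_t=\sum_{\sigma\ne\pi}w_t(\bar s,\sigma)$. Then $\delta_0=0$ and $\delta_t\le\delta_{t-1}+\alpha_t$.

Let $i$ be the client holding $\bar s$ in group $(t,j)$, and put $d_{t,j}=\operatorname{dist}(P_iz,C_i)$. Let $\lambda_j$ be the linear functional that takes the inner product of slot $h_j(\bar s)$ with

$$\sqrt3\,\Big(1-\frac2\gamma,\ \frac2\gamma e_{\bar s},\ -e_{\pi(j)}\Big).$$

Its norm is at most $6/\gamma$. On a codeword in that slot,

$$\lambda_j(a(s,y))=\big(1-\langle e_{\pi(j)},e_y\rangle\big)-\frac2\gamma\big(1-\langle e_{\bar s},e_s\rangle\big)\quad\begin{cases}=0,&s=\bar s,\ y=\pi(j),\\ \ge\gamma,&s=\bar s,\ y\ne\pi(j),\\ \in[-4/\gamma,0],&s\ne\bar s.\end{cases}$$

Thus $\lambda_j\le0$ on $C_i$, and so $\lambda_j(P_iz)\le6d_{t,j}/\gamma$.

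Now average over $j$. Every $\sigma\ne\pi$ differs from $\pi$ at no fewer than half of the points $1,\dots,m$. By (16), every $s\ne\bar s$ shares a slot with $\bar s$ in at most a fraction $2/(kW)$ of the groups. Writing $\bar d_t=\frac1m\sum_jd_{t,j}$, we get

$$\frac6\gamma\,\bar d_t\ \ge\ \frac\gamma2\,\alpha_t-\frac8{\gamma kW}\,\delta_{t-1}.$$

Since $kW\ge16J/\gamma^2$, this implies

$$\delta_t\le\Big(1+\frac1J\Big)\delta_{t-1}+\frac{12}{\gamma^2}\bar d_t.$$

Unrolling, and using $12(1+1/J)^J\le33$, gives $\delta_J\le33\gamma^{-2}\sum_t\bar d_t$.

The $Jm$ clients considered here therefore have average distance at least $\gamma^2\delta_J/(33J)$. They form a fraction $1/W$ of all clients, and all losses are nonnegative. Jensen's inequality completes the proof. ∎

For an $\mathbb F$-valued random variable $S$, let $\operatorname{TV}(S\mid\Pi)$ be the total variation distance between its conditional law given $\Pi$ and the uniform law.

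**Lemma D.2 (The path stays hidden).** *Fix the random coins of a protocol. Let $\Pi$ consist of all uploads and the availability schedule. Then*

$$\mathbb E\operatorname{TV}(s_J\mid\Pi)\le J\Big(\sqrt{TNb/V}+e^{-m/4}\Big).$$

*Proof.* First fix the schedule. Divide the rounds into $J-1$ consecutive windows of at most $R$ rounds. Let $\Pi_t$ be the uploads of the first $t$ windows, and let $\Theta_t=(\pi_{t,s})_{s\in\mathbb F}$ be the data of layer $t$.

Every download is a function of earlier uploads. Every upload is a function of earlier uploads and the data of one layer. So each value of $\Pi_t$ defines a product event, and $\Theta_1,\dots,\Theta_J$ are conditionally independent given $\Pi_t$.

Let $\zeta_t=\mathbb E\operatorname{TV}(s_{t+1}\mid\Pi_t)$, so that $\zeta_0=0$. For $1\le t\le J-1$, define $\Xi_t$ as follows.

- If $R=1$, it consists of the uploads of layer $t+1$ in window $t$.
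- If $R\ge2$, it consists of all shares held by the clients of layer $t+1$ that are available during window $t$.

In both cases, $\Xi_t$ is a function of $\Pi_{t-1}$ and $\Theta_{t+1}$. Moreover, $\Pi_t$ and $s_t$ are determined by $\Pi_{t-1}$, $\Xi_t$ and the data of the layers other than $t+1$. Put

$$D(s)=\operatorname{TV}\big(\pi_{t+1,s}(0)\mid\Pi_{t-1},\Xi_t\big)\in[0,1].$$

Conditioning on more information cannot decrease the expected distance from uniform. With conditional independence, this gives $\zeta_t\le\mathbb ED(s_t)$. Given $\Pi_{t-1}$, the state $s_t$ is independent of the function $D$. Therefore

$$\zeta_t\le\zeta_{t-1}+\frac1V\sum_{s\in\mathbb F}\mathbb ED(s).\tag{17}$$

We bound the sum with a standard inequality. Take at most $V$ independent uniform variables $S_s$ and a string $\Sigma$ of at most $TNb$ bits. Then $\sum_sI(S_s;\Sigma)\le H(\Sigma)\le TNb$. By Pinsker's inequality and Cauchy–Schwarz,

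$$\frac1V\sum_s\mathbb E\operatorname{TV}(S_s\mid\Sigma)\le\sqrt{TNb/V}.\tag{18}$$

If $R=1$, apply (18) to the variables $\pi_{t+1,s}(0)$ with $\Sigma=(\Pi_{t-1},\Xi_t)$.

If $R\ge2$, call $s$ *exposed* if $\Xi_t$ contains more than $m/2$ of its shares. This depends only on the schedule. The values of a uniform polynomial in $\mathcal Q$ at any $m/2+1$ distinct points are independent and uniform. So, given $\Xi_t$, the values $\pi_{t+1,s}(0)$ of the unexposed states are independent and uniform. Apply (18) to them conditionally on $\Xi_t$, with $\Sigma=\Pi_{t-1}$. For exposed states, use $D(s)\le1$.

Now average over the schedule. When $R\ge2$, the $m$ shares of a state belong to distinct clients. Each is available during the window independently, with probability at most $qR\le1/8$. By Hoeffding's inequality, the state is exposed with probability at most $e^{-m/4}$.

In both cases, the last term of (17) has expectation at most $\sqrt{TNb/V}+e^{-m/4}$. Summing over $t$ proves the lemma. ∎

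**Proof of Theorem B.2.** Fix the coins of the protocol. The output $\hat z$ is a function of $\Pi$. Choose, as a function of $\hat z$, a flow that defines it, and let $\mu_J$ be its final distribution. By Lemma D.2 and (15),

$$\mathbb E\,\mu_J(s_J)\le\frac1V+\mathbb E\operatorname{TV}(s_J\mid\Pi)\le\frac12.$$

Lemma D.1 and Jensen's inequality give

$$\mathbb Ef(\hat z)-\min f\ \ge\ \frac1{2W}\Big(\frac{\gamma^2}{66J}\Big)^{1+\nu}\ \ge\ \frac14\min\Big\{1,\frac{\gamma^2k}{16J}\Big\}\Big(\frac{\gamma^2}{66J}\Big)^{1+\nu}.$$

Substituting (14) yields the claimed bound. It holds for every value of the coins, on average over the client losses. Averaging over the coins shows that some fixed choice of client losses has at least this error. ∎

**Remark D.3.** The construction has two further consequences in the smooth case.

First, the server loss can be made as smooth as the federated loss, apart from the norm constraints. Take $f_{\rm c}(z)=\operatorname{dist}(z,\mathcal P)^2/(2N)$ on $X^N$. Projecting any output onto $\mathcal P$ at most doubles $f$, so the lower bound loses only a factor of 2.

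Second, every $z\in\mathcal P$ satisfies $\frac1N\sum_i\|P_iz\|^2\le1/W$. For $n\ge\log(bT)$ and $q=1$, the error is $\Omega(1/(WT^2))$. So the rate $1/T^2$ cannot be improved when only this average is bounded.
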